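\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\bilin#1#2{\left\langle#1,\,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE
{\sf Von Neumann's Alternating Projection Theorem \\ \medskip
in ${\rm CAT}(\kappa)$ Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that the strong convergence theorem of von Neumann and Halperin holds for totally geodesic subspaces of every complete ${\rm CAT}(\kappa)$ Riemannian manifold, of finite or infinite dimension. No compactness, regularity of the intersection or lower curvature bound is assumed. The result follows from a theorem on general ${\rm CAT}(\kappa)$ spaces, and it can fail in the presence of a single singular point. We also extend to these manifolds the Amemiya--Ando theorem and the dichotomy between linear and arbitrarily slow convergence.
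\end{abstract}

\section{Introduction}

The method of alternating projections looks for a common point of closed convex sets $A_i$, $i\in I$, by visiting them one at a time. From a starting point $x_0$ and a sequence of indices $\{i_n\}$, it generates
\begin{equation}\label{eqn:method}
x_n=P_{i_n}(x_{n-1}),\qquad n\in\mathbb{N},
\end{equation}
where $P_i$ is the metric projection onto $A_i$. We write $F=\bigcap_{i\in I}A_i$ and assume that $F\ne\emptyset$.

The subject begins with the theorem of von Neumann \cite{Neumann50}: for two closed subspaces of a Hilbert space, used alternately, $\{x_n\}$ converges in norm to $P_F(x_0)$. Halperin \cite{Halperin62} obtained the same conclusion for finitely many subspaces in cyclic order, and Sakai \cite{Sakai95} for quasi-periodic orders. For an arbitrary order, Amemiya and Ando \cite{AA65} proved weak convergence, while norm convergence can fail \cite{KM14,KP17}. The cyclic method converges linearly when $\sum_iA_i^\perp$ is closed, and arbitrarily slowly otherwise \cite{BDH09,BGM12}. The strength of von Neumann's theorem is that it covers the second case. For general convex sets, the convergence is weak by a theorem of Br\`egman \cite{Bregman65}, and Hundal \cite{Hundal04} showed that it need not be strong. In \cite{BK23}, Borodin and Kopeck\'a recovered norm convergence for convex sets that are quasi-symmetric about a common point.

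Outside linear spaces, Reich \cite{Reich93} studied the method in the Hilbert ball, and Ba\v{c}\'ak, Searston and Sims \cite{BSS12} extended Br\`egman's theorem to ${\rm CAT}(0)$ spaces; see also \cite{ALN15,LP22}. In \cite{CJL16}, Choi, Ji and Lim treated ${\rm CAT}(\kappa)$ spaces with $\kappa>0$, where projections need not be nonexpansive, with unitary groups and state spaces as motivation. These extensions give $\Delta$-convergence. To obtain strong convergence they assume that one of the sets is boundedly compact, or that the sets are boundedly regular, which means that a point close to all of them is close to $F$. The linear convergence results of Lewis, L\'opez-Acedo and Nicolae \cite{LLN21} also impose a condition on the way the sets meet. Melo, da Cruz Neto and de Brito \cite{MCB22} gave a criterion for strong convergence in ${\rm CAT}(0)$ spaces, and applied it to finite-dimensional manifolds and to linear subspaces. Compactness and regularity both fail already for a pair of subspaces of $\ell^2$ with non-closed sum. To our knowledge, von Neumann's theorem itself has had no counterpart in general curved spaces.

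The purpose of this paper is to supply one. Let $M$ be a complete ${\rm CAT}(\kappa)$ Riemannian manifold modelled on a Hilbert space, and let $A_1,\dots,A_k$ be closed convex totally geodesic submanifolds. We prove that \emph{the cyclic projections converge strongly to a point of $F$ whenever $d(x_0,F)<\pi/(2\sqrt\kappa)$}. The radius is sharp, and for $\kappa=0$ every starting point is allowed. The curvature may be unbounded below on bounded sets, and $M$ need not have any symmetry. The underlying theorem concerns quasi-symmetric convex sets in an arbitrary complete ${\rm CAT}(\kappa)$ space. It needs two infinitesimal conditions on the space, only at the points of $F$, and neither condition can be dropped.

Two ideas in the proof come from Hilbert space. Testing an orbit against the reflection of one of its later points goes back to Bruck \cite{Bruck75}. The choice of that later point is due to Jones \cite{Jones87} and Temlyakov \cite{Temlyakov00}, and the two ideas are combined in \cite{BK23}. In a curved space there is no global reflection with controlled distortion. We therefore reflect only a short initial piece of a geodesic. This proves that the \emph{directions} of the iterates, seen from a point of $F$, converge. We then propagate the convergence along the limiting geodesic, which lies in $F$.

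The paper is arranged as follows. Section 2 collects the background and introduces tame points. In Section 3 we prove the strong convergence theorem (Theorem \ref{thm:main} and Corollary \ref{cor:vN}) and show that one singular point can destroy it (Theorem \ref{thm:singular}). In Section 4 we prove $\Delta$-convergence for arbitrary orders on manifolds (Theorem \ref{thm:AA}), and we describe the position of the limit and the rate of convergence (Theorem \ref{thm:rate}).

\section{Preliminary}

\subsection{${\rm CAT}(\kappa)$ spaces and $\Delta$-convergence}

Our reference is \cite{BH99}. For $\kappa>0$ put $D_\kappa=\pi/\sqrt\kappa$. A metric space $(M,d)$ is ${\rm CAT}(\kappa)$ if points at distance less than $D_\kappa$ are joined by geodesics, and triangles of perimeter less than $2D_\kappa$ are no thicker than their comparison triangles on the sphere of curvature $\kappa$. By rescaling, it is enough to treat $\kappa=1$. \emph{Throughout, $M$ is a complete ${\rm CAT}(1)$ space.} For other $\kappa>0$, the radius $\pi/2$ in our statements becomes $D_\kappa/2$. A ${\rm CAT}(0)$ space is ${\rm CAT}(\kappa)$ for every $\kappa>0$, so there the restriction on the radius disappears.

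If $d(x,y)<\pi$, then $\gamma_{x,y}:[0,1]\to M$ denotes the unique constant speed geodesic from $x$ to $y$, and $[x,y]$ denotes its image. A local geodesic of length less than $\pi$ is a geodesic. A set is \textit{convex} if it contains $[x,y]$ whenever it contains $x,y$ and $d(x,y)<\pi$. Open balls are denoted by $B(o,r)$, and Alexandrov angles by $\angle_o(x,y)$. We read $\cos d(x,y)$ as $-1$ when $d(x,y)\ge\pi$.

We use three comparison inequalities. First, if $a=d(o,x)$ and $b=d(o,y)$ lie in $(0,\pi)$, then
\begin{equation}\label{eqn:hinge}
\cos d(x,y)\le\cos a\cos b+\sin a\sin b\cos\angle_o(x,y).
\end{equation}
(If the perimeter is at least $2\pi$, the left side is at most $\cos(a+b)$.) Secondly,
\begin{equation}\label{eqn:contraction}
d(\gamma_{o,x}(t),\gamma_{o,y}(t))\le\frac\pi2\,t\,d(x,y),\qquad x,y\in B(o,\pi/2),\quad t\in[0,1].
\end{equation}
Indeed, the exponential map of the unit sphere is $1$-Lipschitz, and its inverse is $(\pi/2)$-Lipschitz on the hemisphere. Thirdly, for all $x,p,w,z\in M$,
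\begin{equation}\label{eqn:quadruple}
\cos d(x,w)+\cos d(p,z)-\cos d(x,z)-\cos d(p,w)\le d(x,p)\,d(w,z).
\end{equation}
To see this, regard $M$ as the unit sphere of its Euclidean cone, where $|xy|^2=2-2\cos d(x,y)\le d(x,y)^2$. The cone is ${\rm CAT}(0)$ by Berestovskii's theorem \cite[II.3.14]{BH99}. So it satisfies Reshetnyak's inequality $|xz|^2+|pw|^2\le|xw|^2+|pz|^2+2|xp|\,|wz|$ (see \cite{Bacak14}), which gives \eqref{eqn:quadruple}. For other uses of this lift in fixed point theory, see \cite{ET26}.

\begin{proposition}[\cite{BH99,EFL09}]\label{pro:projection}
Let $A\subseteq M$ be closed and convex, and let $d(x,A)<\pi/2$. Then $A$ has a unique point $p=P_A(x)$ nearest to $x$. If $x\notin A$, $z\in A$ and $0<d(p,z)<\pi$, then $\angle_p(x,z)\ge\pi/2$.
\end{proposition}

\begin{lemma}\label{lem:projection}
Let $A$ be closed and convex, $z\in A$, $d(x,z)<\pi/2$ and $p=P_A(x)$. Then the following hold.
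\begin{itemize}
\item[\rm(i)] $\cos d(x,z)\le\cos d(x,p)\cos d(p,z)$. In particular, $d(p,z)\le d(x,z)$.
\item[\rm(ii)] $\cos d(x,w)\le\cos d(p,w)+d(x,p)\,d(w,z)$ for every $w\in M$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is \eqref{eqn:hinge} at the vertex $p$, together with Proposition \ref{pro:projection}. Part (ii) follows from (i) and \eqref{eqn:quadruple}.
\end{proof}

A bounded sequence $\{x_n\}$ \textit{$\Delta$-converges} to $o$ if, for every subsequence $\{x_{n_j}\}$, the point $o$ is the unique minimizer of $y\mapsto\limsup_jd(x_{n_j},y)$. In a Hilbert space this is weak convergence.

\subsection{Hilbert manifolds}

A \textit{Hilbert manifold} will mean a connected $C^\infty$ manifold modelled on a real Hilbert space, with a smooth Riemannian metric that induces the topology of each tangent space, and with the associated distance $d$. We use only the local theory, for which see \cite{Lang99}. Shortest paths are Riemannian geodesics. Near $(o,0)$, the map $(p,u)\mapsto(p,\exp_pu)$ is a diffeomorphism and $d(p,\exp_pu)=|u|$. Hence $d^2$ is smooth near $(o,o)$. On small balls about $0$, the map $\exp_o$ is bi-Lipschitz, with constants tending to $1$ as the radius tends to $0$. We put $\log_ox=\dot\gamma_{o,x}(0)$.

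A \textit{subspace} is a non-empty closed convex set $A$ which is a totally geodesic embedded submanifold without boundary. A geodesic tangent to $A$ stays in $A$. For $o\in A$ and small $v$, we have $\exp_ov\in A$ if and only if $v\in T_oA$. Consequently, a non-empty intersection $F$ of finitely many subspaces $A_i$ is a subspace, with $T_oF=\bigcap_iT_oA_i$.

\begin{lemma}\label{lem:E}
Let $o$ be a point of a Hilbert manifold. There is $K\ge0$ such that, for all $p$ near $o$ and all small $u,w\in T_pM$, the smooth function
\[
E(p,u,w)=d(\exp_pu,\exp_pw)^2-|u-w|^2
\]
satisfies $|E(p,u,w)|\le K|u|^2|w|^2$.
\end{lemma}

\begin{proof}
By the first variation formula, $E$ and $\partial_uE$ vanish when $u=0$. Likewise, $E$ and $\partial_wE$ vanish when $w=0$. The derivative $\partial_u^2\partial_w^2E$ is continuous, hence bounded near $(o,0,0)$. Apply Taylor's formula in $u$ and then in $w$.
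\end{proof}

Let $A$ be a subspace through $o$, let $x\in M$ and $z\in A$ be near $o$, and put $p=P_A(x)$. Then $\log_px\perp T_pA$ and $\log_pz\in T_pA$, so that
\begin{equation}\label{eqn:pythagoras}
\left|d(x,z)^2-d(p,z)^2-d(x,p)^2\right|\le K\,d(x,p)^2d(p,z)^2.
\end{equation}

\subsection{Tame points and quasi-symmetric sets}

We return to a general $M$. For $x,y\in B(o,\pi/2)$ with $a=d(o,x)$ and $b=d(o,y)$, their distance in the tangent cone at $o$ is
\[
d_o(x,y)=\lim_{t\downarrow0}\frac{d(\gamma_{o,x}(t),\gamma_{o,y}(t))}{t}
=\sqrt{a^2+b^2-2ab\cos\angle_o(x,y)}.
\]
By \eqref{eqn:contraction}, $d_o\le(\pi/2)d$. We call $o$ \textit{tame} if the following two conditions hold.
\begin{itemize}
\item[\textbf{(T1)}] $\angle_o(x,y)+\angle_o(y,z)+\angle_o(z,x)\le2\pi$ for all $x,y,z\in B(o,\pi/2)\setminus\{o\}$.
\item[\textbf{(T2)}] For every $\lambda>1$ there is $\tau\in(0,1]$ such that
\[
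d(\gamma_{o,x}(t),\gamma_{o,y}(t))\le\lambda\,t\,d_o(x,y),\qquad x,y\in B(o,\pi/2),\quad 0<t\le\tau.
\]
\end{itemize}

Let $\theta\in(0,1]$ and $x\in B(o,\pi/2)$. A \textit{$\theta$-reflection} of $x$ in $o$ is a point $x^*$ with $d(o,x^*)=\theta d(o,x)$ and $o\in[x,x^*]$. Following the terminology of \cite{BK23}, a family of convex sets $\{A_i\}$ is \textit{quasi-symmetric} about a common point $o$ if there is $\theta\in(0,1]$ such that, for each $i$, every point of $A_i\cap B(o,\pi/2)$ has a $\theta$-reflection in $A_i$. Tameness and quasi-symmetry depend only on an arbitrarily small neighborhood of $o$, and they are unchanged by rescaling.

\begin{example}\label{ex:tame}
(i) Every point $o$ of a Hilbert manifold is tame. Here $d_o(x,y)=|\log_ox-\log_oy|$. Thus (T1) says that spherical triangles have perimeter at most $2\pi$, and (T2) is the Lipschitz property of $\exp_o$. Finitely many subspaces are quasi-symmetric about each common point $o$: take $x^*=\exp_o(-\theta\log_ox)$ with $\theta$ small.

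(ii) A point is tame if some neighborhood of it has curvature bounded below in the sense of Alexandrov. In this case (T1) is the standard inequality for three angles at a point, and (T2) follows from hinge comparison (see \cite{AKP24}).
\end{example}

\begin{lemma}\label{lem:tame}
Let $o$ be a tame point and $x,y\in B(o,\pi/2)$.
\begin{itemize}
\item[\rm(i)] If $x^*,y^*$ are $\theta$-reflections of $x,y$ in $o$, then $d_o(x^*,y^*)\le\theta\,d_o(x,y)$.
\item[\rm(ii)] For $a>0$ and $\epsilon\in(0,\pi)$ there is $\eta>0$, independent of $x,y$, with the following property. If $d(o,x),d(o,y)\ge a$ and $d(x,o)+d(o,y)-d(x,y)<\eta$, then $\angle_o(x,y)>\pi-\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume that $x,y\ne o$. Since $\angle_o(x,x^*)=\angle_o(y,y^*)=\pi$, condition (T1) and the triangle inequality for angles give
\[
\angle_o(x^*,y^*)\le\pi-\angle_o(x^*,y)\le\angle_o(x,y).
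\]

(ii) Choose $\lambda>1$ with $\lambda\cos(\epsilon/2)<1$, and take $\tau$ from (T2). Suppose that $\angle_o(x,y)\le\pi-\epsilon$. The points of $[o,x]$ and $[o,y]$ at distance $\tau a$ from $o$ are then at most $2\lambda\tau a\cos(\epsilon/2)$ apart. Joining $x$ to $y$ through these points, we get
\[
d(x,o)+d(o,y)-d(x,y)\ge2\tau a\left(1-\lambda\cos(\epsilon/2)\right)=:\eta.\qedhere
\]
\end{proof}

\section{Alternating Projections in ${\rm CAT}(\kappa)$ Spaces}

Let $\{A_i\}_{i\in I}$ be closed convex subsets of $M$, and let $d(x_0,F)<\pi/2$. For the sequence \eqref{eqn:method}, put
\[
\delta_n=d(x_{n-1},x_n),\qquad\rho_n=\sup_{i\in I}d(x_n,A_i),\qquad S_n=1+\delta_1+\dots+\delta_n.
\]

\begin{lemma}\label{lem:fejer}
The sequence $\{x_n\}$ is well defined. If $z\in F$ and $d(x_0,z)<\pi/2$, then $d(x_n,z)$ is non-increasing and
\[
\sum_{n=1}^\infty\delta_n^2\le-2\ln\cos d(x_0,z).
\]
In particular, the sum is at most $2d(x_0,z)^2$ when $d(x_0,z)\le1$.
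\end{lemma}

\begin{proof}
By induction, Lemma \ref{lem:projection}(i) gives $d(x_n,z)\le d(x_{n-1},z)<\pi/2$ and $\cos d(x_0,z)\le\prod_{j\le n}\cos\delta_j$. Now use $\cos\delta\le e^{-\delta^2/2}$ on $[0,\pi/2]$.
\end{proof}

The order of the projections will enter only through the condition
\begin{equation}\label{eqn:J}
\liminf_{n\to\infty}\rho_nS_n=0.
\end{equation}
It is verified by the argument of \cite{Jones87,Temlyakov00}. We make no attempt to optimize the class of orders.

\begin{lemma}\label{lem:orders}
Condition \eqref{eqn:J} holds in each of the following cases.
\begin{itemize}
\item[\rm(a)] There are integers $0=n_0<n_1<\cdots$ with $\sum_{j\ge1}1/n_j=\infty$ such that, for each $j\ge1$, every $i\in I$ occurs among the $i_n$ with $n_{j-1}<n\le n_j$.
\item[\rm(b)] $\delta_n\ge t_n\rho_{n-1}$ for all $n$, where $t_n\ge0$ and $\sum_nt_n/n=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
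By Lemma \ref{lem:fejer} and Hardy's inequality, $\{S_n/n\}\in\ell^2$. Hence $L=\sum_n\delta_nS_n/n$ is finite. In case (a) we have $\rho_{n_{j-1}}\le\sum_{n_{j-1}<n\le n_j}\delta_n$, so $\sum_j\rho_{n_{j-1}}S_{n_{j-1}}/n_j\le L$. In case (b) we have $\sum_n\rho_{n-1}S_{n-1}t_n/n\le L$. Each of these bounds forces \eqref{eqn:J}.
\end{proof}

For finite $I$, case (a) includes the cyclic and the quasi-periodic orders. By the law of large numbers, it also includes almost every order drawn independently from a distribution of full support. Case (b) includes projection onto a remotest set.

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $M$ be a complete ${\rm CAT}(1)$ space, and let $\{A_i\}_{i\in I}$ be a family of closed convex sets which is quasi-symmetric about a point $o\in F$. Suppose that every point of $F$ is tame. If $d(x_0,o)<\pi/2$ and \eqref{eqn:J} holds, then the sequence \eqref{eqn:method} converges strongly to a point of $F$.
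\end{theorem}

\begin{proof}
The numbers $r_n=d(x_n,o)$ decrease to a limit $r$, and we may assume that $r>0$. Let $N\subseteq\mathbb{N}$ be an infinite set along which $\rho_mS_m\to0$. Let $\theta$ be the constant of quasi-symmetry, and let $\tau$ be given by (T2) at $o$ for $\lambda=2$. Fix $t\in(0,\tau]$ with $(1+t)r_0<\pi/2$.

\smallskip
\textit{Step 1: a point behind $o$ which is close to all the sets.}
For $m\ge1$, the point $x_m\in A_{i_m}$ has a $\theta$-reflection $x_m^*$. Put $z_m=\gamma_{o,x_m^*}(t)$. Then
\begin{equation}\label{eqn:zm}
d(o,z_m)=t\theta r_m,\qquad d(x_m,z_m)=(1+t\theta)r_m.
\end{equation}
Given $i\in I$, let $y=P_i(x_m)$, so that $d(o,y)\le r_m$. Take a $\theta$-reflection $y^*\in A_i$ of $y$, and put $z_{m,i}=\gamma_{o,y^*}(t)\in A_i$. By (T2) and Lemma \ref{lem:tame}(i),
\begin{equation}\label{eqn:zmi}
d(z_m,z_{m,i})\le2t\,d_o(x_m^*,y^*)\le2\,d_o(x_m,y)\le\pi\rho_m.
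\end{equation}
Moreover, $d(x_j,z_{m,i})\le(1+t)r_0<\pi/2$ for all $j$.

\smallskip
\textit{Step 2: the directions at $o$ converge.}
Apply Lemma \ref{lem:projection}(ii) with $A=A_{i_j}$, $x=x_{j-1}$, $z=z_{m,i_j}$ and $w=z_m$. By \eqref{eqn:zmi},
\[
\cos d(x_{j-1},z_m)\le\cos d(x_j,z_m)+\pi\rho_m\delta_j.
\]
Summing over $n<j\le m$ and using \eqref{eqn:zm}, we obtain
\[
\cos d(x_n,z_m)\le\cos\left((1+t\theta)r_m\right)+\pi\rho_mS_m.
\]
Fix $n$ and let $m\to\infty$ in $N$. Then $\liminf_md(x_n,z_m)\ge(1+t\theta)r$, and therefore
\begin{equation}\label{eqn:excess}
\limsup_{m\in N}\left(d(x_n,o)+d(o,z_m)-d(x_n,z_m)\right)\le r_n-r.
\end{equation}
Given $\epsilon\in(0,\pi)$, take $\eta$ from Lemma \ref{lem:tame}(ii) with $a=t\theta r$. Suppose that $r_n,r_{n'}<r+\eta$. By \eqref{eqn:excess}, both $\angle_o(x_n,z_m)$ and $\angle_o(x_{n'},z_m)$ exceed $\pi-\epsilon$ for large $m\in N$. By (T1), $\angle_o(x_n,x_{n'})<2\epsilon$. Hence $d_o(x_n,x_{n'})\to0$ as $n,n'\to\infty$. By (T2), $\{\gamma_{o,x_n}(\tau)\}$ is a Cauchy sequence.

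\smallskip
\textit{Step 3: propagation along $F$.}
The maps $\gamma_{o,x_n}$ are uniformly Lipschitz. So the set of parameters in $[0,1]$ at which they form a Cauchy sequence is closed. Let $s$ be its largest element; by Step 2, $s\ge\tau$. Put $p_n=\gamma_{o,x_n}(s)$ and $p=\lim_np_n$.

For each $i$, the point $\gamma_{o,P_i(x_m)}(s)$ belongs to $A_i$, and by \eqref{eqn:contraction} it is within $\pi\rho_m/2$ of $p_m$. Since $\rho_m\to0$ along $N$, we have $p\in F$. In particular, $p$ is tame.

Suppose that $s<1$. Then
\[
d(o,p)=sr>0,\qquad d(p,x_n)\to(1-s)r>0,\qquad d(o,x_n)\to r.
\]
Lemma \ref{lem:tame}(ii) at $p$ gives $\angle_p(o,x_n)\to\pi$. By (T1) at $p$, it follows that $d_p(x_n,x_{n'})\to0$. By (T2) at $p$, the sequence $\{\gamma_{p,x_n}(\sigma)\}$ is Cauchy for some $\sigma\in(0,1]$. Applying \eqref{eqn:contraction} with center $x_n$, we get, for large $n$,
\[
d(\gamma_{p,x_n}(\sigma),\gamma_{p_n,x_n}(\sigma))\le\frac\pi2\,d(p,p_n)\longrightarrow0.
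\]
Thus $\gamma_{p_n,x_n}(\sigma)=\gamma_{o,x_n}(s+\sigma(1-s))$ is a Cauchy sequence, which contradicts the choice of $s$. Therefore $s=1$, that is, $x_n\to p\in F$.
\end{proof}

By Example \ref{ex:tame}(i), we obtain the theorems of von Neumann, Halperin and Sakai on manifolds.

\begin{corollary}\label{cor:vN}
Let $M$ be a complete ${\rm CAT}(1)$ Hilbert manifold, let $A_1,\dots,A_k$ be subspaces, and let $d(x_0,F)<\pi/2$. For the cyclic order, and for every order as in Lemma \ref{lem:orders}, the sequence \eqref{eqn:method} converges strongly to a point of $F$. If $M$ is ${\rm CAT}(0)$, this holds for every $x_0\in M$.
\end{corollary}

\begin{remark}
In contrast with \cite{BSS12,ALN15,CJL16}, nothing is assumed about compactness or about the way the sets meet. Quasi-symmetry cannot be omitted from Theorem \ref{thm:main}, by \cite{Hundal04}, and some restriction on the order is needed, by \cite{KM14,KP17}.

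The radius $\pi/2$ is sharp. Let $M$ be the unit sphere of the Hilbert sum $\mathbb{R}e\oplus\bigoplus_{j\ge1}\mathbb{R}^2$. Let $A_1$ and $A_2$ be its intersections with
\[
\mathbb{R}e\oplus\bigoplus_j\mathbb{R}\left(\cos\tfrac1j,\sin\tfrac1j\right)\qquad\text{and}\qquad\mathbb{R}e\oplus\bigoplus_j\mathbb{R}(1,0).
\]
Then $F=\{\pm e\}$. Take $x_0\in A_2$ orthogonal to $e$, with all its other coordinates $\xi_j$ non-zero, so that $d(x_0,F)=\pi/2$. The point $x_n$ is the normalization of the linear iterate, whose $j$-th component has length $|\xi_j|\cos^n(1/j)$. Each component becomes negligible compared with the next one. Hence $x_n\to0$ weakly, and $\{x_n\}$ is not even $\Delta$-convergent in $M$.
\end{remark}

Theorem \ref{thm:main} also applies to spaces of operators which are not manifolds.

\begin{example}
Let $\mathcal N$ be a von Neumann algebra with a faithful normal tracial state and trace norm $\|\cdot\|_2$. For $R>0$, the order interval $M=\{a\in\mathcal N\,|\,e^{-R}\le a\le e^R\}$, with
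\[
d(a,b)=\|\log(a^{-1/2}ba^{-1/2})\|_2,
\]
is a complete ${\rm CAT}(0)$ space, and $d(a,b)$ is equivalent on $M$ to $\|a-b\|_2$ (see \cite{AL06,Miglioli14}). Its geodesics are $\gamma_{p,a}(t)=p^{1/2}e^{tX_a}p^{1/2}$, where $X_a=\log(p^{-1/2}ap^{-1/2})$ has operator norm at most $2R$. We have
\[
t\|X_a-X_b\|_2\le d(\gamma_{p,a}(t),\gamma_{p,b}(t))\le e^{2Rt}\,t\|X_a-X_b\|_2.
\]
The first inequality is in \cite{AL06}. For the second, let $Z$ run linearly from $tX_a$ to $tX_b$. The speed of $e^Z$ is
\[
\left\|\int_0^1e^{(u-1/2)Z}\dot Ze^{(1/2-u)Z}\,du\right\|_2\le e^{\|Z\|}\|\dot Z\|_2.
\]
Hence $d_p(a,b)=\|X_a-X_b\|_2$, and every point of $M$ is tame. If $\mathcal N_1,\dots,\mathcal N_k$ are unital von Neumann subalgebras, the closed convex sets $M\cap\mathcal N_i$ are quasi-symmetric about $1$, with $a^*=a^{-1}$. The projections onto them are nonlinear analogues of conditional expectations. By Theorem \ref{thm:main}, their cyclic iterates converge in trace norm to an element of $\bigcap_i\mathcal N_i$.
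\end{example}

The next theorem shows that an upper curvature bound alone does not imply von Neumann's theorem, and that both (T1) and (T2) are needed.

\begin{theorem}\label{thm:singular}
For $\alpha=1,2$ there are a complete ${\rm CAT}(0)$ space $M_\alpha$ and closed convex sets $A,B$ with $A\cap B=\{o\}$ such that the following hold.
\begin{itemize}
\item[\rm(i)] Away from $o$, the space $M_\alpha$ is a smooth Riemannian $3$-manifold, and $A,B$ are totally geodesic surfaces. The pair $A,B$ is quasi-symmetric about $o$ with $\theta=1$.
\item[\rm(ii)] The point $o$ satisfies {\rm(T2)} in $M_1$, and {\rm(T1)} in $M_2$.
\item[\rm(iii)] Some sequence of alternating projections onto $A$ and $B$ has no convergent subsequence.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Sigma$ be $\mathbb{R}^2$ with the metric $g_\Sigma=dt^2+f(t)^2ds^2$, where $f(t)=\exp(-t-e^t)$. Since $f$ is convex, $\Sigma$ is a Hadamard surface. The lines $L_0=\{s=0\}$ and $L_1=\{s=1\}$ are disjoint geodesics. Start at the point $y_0\in L_0$ with $t=6$, and project alternately onto $L_1$ and $L_0$. Let $t_n$ be the $t$-coordinate of the resulting point $y_n$, and put $\ell_n=d_\Sigma(y_{n-1},y_n)$. Clearly $\ell_n\le f(t_{n-1})$.

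The unit speed geodesic from $y_n$ to $y_{n-1}$ satisfies
\[
\dot t(0)=0,\qquad\ddot t=\frac{f'}{f}(1-\dot t^2)=-(1+e^t)(1-\dot t^2).
\]
So $t$ decreases along it, and $-\dot t(\sigma)\ge\tanh(c\sigma)$, where $c=1+e^{t_{n-1}}$. In particular, $t_n\ge6$ for all $n$, and $c\ell_n\le cf(t_{n-1})\le1$. Consequently,
\[
1\ge\ell_n\ge t_n-t_{n-1}\ge\frac1c\ln\cosh(c\ell_n)\ge\frac13e^{t_{n-1}}\ell_n^2.
\]
It follows that
\begin{equation}\label{eqn:ell}
\sum_n\ell_n^2\le3e\int_6^\infty e^{-t}\,dt<\frac1{16}.
\end{equation}

Let $M_\alpha$ be $\mathbb{R}\times\Sigma$ with the length metric of $dr^2+|r|^{2\alpha}g_\Sigma$. The slice $\{0\}\times\Sigma$ collapses to a point $o$, the distance to $o$ is $|r|$, and $M_\alpha$ is complete. The metrics $dr^2+(r^2+\epsilon)^\alpha g_\Sigma$ have convex warping functions, so they define Hadamard manifolds \cite{BO69}. Their distances decrease to that of $M_\alpha$ as $\epsilon\downarrow0$. Thus $M_\alpha$ satisfies the four-point condition, and it is ${\rm CAT}(0)$ by \cite[II.1.11]{BH99}.

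Put $A=\mathbb{R}\times L_0$ and $B=\mathbb{R}\times L_1$. These are the fixed point sets of the nonexpansive maps ${\rm id}\times P_{L_0}$ and ${\rm id}\times P_{L_1}$, so they are closed and convex. Taking $(r,y)^*=(-r,y)$ gives (i). In $M_1$, the map $(r,y)\mapsto(\lambda r,y)$ multiplies distances by $\lambda>0$, which gives (T2). In $M_2$, the angle at $o$ between $(r,y)$ and $(r',y')$ is $0$ if $rr'>0$ and $\pi$ if $rr'<0$, which gives (T1).

For (iii), start at $x_0=(1,y_0)$. The $\Sigma$-component of a path from $(r,y)$ to $B$ can be replaced by one which runs along $[y,P_{L_1}(y)]$ at no greater speed. Hence $P_B(r,y)$ lies on $\mathbb{R}\times\{P_{L_1}(y)\}$, and similarly for $A$. So $x_n=(r_n,y_n)$ for some $r_n$.

Suppose that $r_{n-1}\in[3/4,1]$. The geodesic from $x_n$ to $x_{n-1}$ has length at most $\ell_n\le1/4$, and so it stays in $\{r\ge1/2\}$. With unit speed, it satisfies $\dot r(0)=0$ and $\ddot r=(\alpha/r)(1-\dot r^2)\in[0,4]$. Therefore $0\le r_{n-1}-r_n\le2\ell_n^2$. By \eqref{eqn:ell} and induction, $r_n\in[3/4,1]$ for all $n$. Since $d(x_{n-1},x_n)\to0$, any cluster point would lie in $A\cap B=\{o\}$. This is impossible, because $d(x_n,o)\ge3/4$.
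\end{proof}

\section{Alternating Projections in Hilbert Manifolds}

In this section, $M$ is a complete ${\rm CAT}(1)$ Hilbert manifold and $A_1,\dots,A_k$ are subspaces with $F\ne\emptyset$. For a given $o\in F$ we write $H_i=T_oA_i$ and $H_0=T_oF=\bigcap_{i=1}^kH_i$.

We first remove the restrictions on the order. The induction on the number of sets follows Amemiya and Ando \cite{AA65}. The linearity used there is replaced by a first variation formula at a suitable point of $F$.

\begin{theorem}\label{thm:AA}
If $d(x_0,F)<\pi/2$ and every index occurs infinitely often in $\{i_n\}$, then the sequence \eqref{eqn:method} $\Delta$-converges to a point of $F$.
\end{theorem}

\begin{proof}
Put $\psi(z)=\limsup_nd(x_n,z)$ and $r=\inf_F\psi<\pi/2$. If $z,z'\in F$ and $\psi(z),\psi(z')<\pi/2$, then comparison at the midpoint of $[z,z']$ gives
\[
\cos\psi(z)+\cos\psi(z')\le2\cos\frac{d(z,z')}2\,\cos r.
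\]
So a minimizing sequence is Cauchy, and $\psi(o)=r$ for some $o\in F$. After discarding finitely many terms, $r_n=d(x_n,o)$ is less than $\pi/2$ and decreases to $r$. We may assume that $r>0$. Put $u_n=r_n^{-1}\log_ox_n$. Then $u_n\in H_{i_n}$. Also $|u_n-u_{n-1}|\to0$, because $d_o(x_n,x_{n-1})\le\pi\delta_n/2\to0$.

For a unit vector $h\in T_oM$, we have, uniformly in $n$,
\begin{equation}\label{eqn:variation}
d(x_n,\exp_oth)=r_n-t\bilin{u_n}{h}+O(t^2)\qquad(t\to0).
\end{equation}
The lower bound follows from \eqref{eqn:hinge}. For the upper bound, fix a small $a\in(0,r)$, and apply Lemma \ref{lem:E} to the last term in
\[
d(x_n,\exp_oth)\le r_n-a+d(\exp_oau_n,\exp_oth).
\]

\textit{Claim.} Let $J\subseteq\{1,\dots,k\}$, let $n_j\le m_j$ with $n_j\to\infty$, and suppose that $i_n\in J$ whenever $n_j<n\le m_j$. Then $u_{n_j}-u_{m_j}\to0$ weakly.

We use induction on $|J|$; the case $J=\emptyset$ is trivial. By weak compactness, it suffices to show that $v=w$ whenever, along a subsequence, $u_{n_j}\rightharpoonup v$ and $u_{m_j}\rightharpoonup w$. If some element of $J$ is missing from infinitely many of these blocks, the induction hypothesis applies. So assume that each block contains all of $J$.

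Fix $i\in J$, and let $p_j$ and $q_j$ be its first and last occurrences in $(n_j,m_j]$. The induction hypothesis gives $u_{p_j-1}\rightharpoonup v$ and $u_{q_j}\rightharpoonup w$. Hence also $u_{p_j}\rightharpoonup v$, and so $v,w\in H_i$. Thus $v-w\in\bigcap_{i\in J}H_i$.

Let $h$ be a unit vector in this intersection. For small $t$, the point $\exp_oth$ lies in every $A_i$ with $i\in J$. Lemma \ref{lem:projection}(i) gives $d(x_{m_j},\exp_oth)\le d(x_{n_j},\exp_oth)$. By \eqref{eqn:variation}, $t\bilin{v-w}{h}\le O(t^2)$. Since $t$ may have either sign, $\bilin{v-w}{h}=0$. Hence $v=w$, which proves the claim.

Taking $J=\{1,\dots,k\}$, we see that $\{u_n\}$ converges weakly to some $u$. Every index occurs infinitely often, so $u\in H_0$. If $u\ne0$, then \eqref{eqn:variation} with $h=u/|u|$ and small $t>0$ gives a point of $F$ at which $\psi<r$. Hence $u=0$. If $0<d(o,y)<\pi$, then \eqref{eqn:hinge} now yields
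\[
\limsup_n\cos d(x_n,y)\le\cos r\cos d(o,y)<\cos r.
\]
If $d(o,y)\ge\pi$, then $\liminf_nd(x_n,y)\ge\pi-r>r$. In both cases $\liminf_nd(x_n,y)>\lim_nd(x_n,o)$, so $\{x_n\}$ $\Delta$-converges to $o$.
\end{proof}

From now on the order is cyclic. We write $x_n=Q_n(x_0)$, and we denote by $Q_\infty(x_0)$ the limit given by Corollary \ref{cor:vN}. Let $\pi_i$ be the orthogonal projection of $T_oM$ onto $H_i$. By the closed range theorem, applied to $v\mapsto(v-\pi_iv)_{i=1}^k$, the sum $H_1^\perp+\dots+H_k^\perp$ is closed if and only if there is a constant $c$ such that
\begin{equation}\label{eqn:closed}
{\rm dist}(v,H_0)\le c\max_{1\le i\le k}{\rm dist}(v,H_i),\qquad v\in T_oM.
\end{equation}

The following lemma says that the iteration nearly preserves displacements in a direction which is almost tangent to all the subspaces. We identify a neighborhood of $o$ with a ball of $T_oM$ through $\exp_o$.

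\begin{lemma}\label{lem:slow}
Let $o\in F$. There is $C>0$ such that, for all small $r>0$, all $n$, all $x,y\in B(o,r)$ and every unit vector $h\in T_oM$,
\[
\left|\bilin{h}{Q_n(y)-Q_n(x)}-\bilin{h}{y-x}\right|\le Cr|y-x|+Cn\max_{1\le i\le k}|h-\pi_ih|.
\]
\end{lemma}

\begin{proof}
By the inverse function theorem for the normal exponential map of $A_i$, the projection $P_i$ is smooth near $o$. Fix $b>0$ so small that, on $B(o,2b)$, the curvature tensor and the derivatives used below are bounded. Let $r$ be small compared with $b$, and put $U=B(o,r)$. This ball is convex and invariant under every $P_i$. The constants $C$ may depend on $b$, but not on $r,n,h$ or the points.

Consider a curve through $x\in U$ with velocity $w$. Along it, put $p=P_i(x)$ and $\nu=\log_px$. Let $w'$ be the velocity of $p$, and let $w''$ be the covariant derivative of $\nu$. Since $\nu$ is normal to the totally geodesic submanifold $A_i$, so is $w''$. In particular, $w'\perp w''$. The Jacobi field $Y$ along $t\mapsto\exp_pt\nu$ with $Y(0)=w'$ and $Y'(0)=w''$ satisfies $Y(1)=w$ and $|Y''|\le C|\nu|^2|Y|$. Hence
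\begin{equation}\label{eqn:jacobi}
|w'|^2+|w''|^2\le(1+C|\nu|^2)|w|^2.
\end{equation}
Put $\varphi_{i,z}(x)=d(x,z)^2-d(P_i(x),z)^2$. If $z\in A_i$ and $d(o,z)\le b$, then
\[
\varphi_{i,z}(x)=|\nu|^2+E(p,\nu,\log_pz).
\]
The right side is a smooth function of $(p,\nu)$ which vanishes, together with its first derivatives, when $\nu=0$. Therefore
\begin{equation}\label{eqn:dphi}
|D\varphi_{i,z}(x)w|\le C\left(|\nu|\,|w''|+|\nu|^2|w'|\right).
\end{equation}

Now follow an orbit starting at $x\in U$. Put $w_j=DQ_j(x)w$, and let $w_j''$ be the normal vector arising at the $j$-th step. We have $\sum_j\delta_j^2\le2r^2$ by Lemma \ref{lem:fejer}. So \eqref{eqn:jacobi} gives, by induction,
\[
|w_n|^2+\sum_{j\le n}|w_j''|^2\le\prod_{j\le n}(1+C\delta_j^2)\,|w|^2\le C|w|^2.
\]
Thus $Q_n$ is $C$-Lipschitz on $U$. Put $z_i=b\pi_ih\in A_i$ and
\[
\Lambda(x)=\sum_{j=1}^n\varphi_{i_j,z_{i_j}}(Q_{j-1}(x)).
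\]
By \eqref{eqn:dphi} and the Cauchy--Schwarz inequality,
\[
|D\Lambda(x)w|\le C\sum_{j\le n}\left(\delta_j|w_j''|+\delta_j^2|w_j|\right)\le Cr|w|.
\]
So $\Lambda$ is $Cr$-Lipschitz on $U$.

Let $z=bh$, $g=d(\cdot,z)^2$ and $\beta=\max_i|h-\pi_ih|$. If each $z_i$ is replaced by $z$, the sum defining $\Lambda$ telescopes. Hence $|g-g\circ Q_n-\Lambda|\le Cn\beta$ on $U$. The function $G=g+2b\bilin{h}{\cdot}$ has zero derivative at $o$, so it is $Cr$-Lipschitz on $U$. Finally,
\[
2b\bilin{h}{Q_n(x)-x}=\left[G(Q_n(x))-G(x)\right]+\left[g(x)-g(Q_n(x))\right].
\]
The right side is within $Cn\beta$ of a $Cr$-Lipschitz function of $x$. This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $o\in F$. For the cyclic order, the following hold.
\begin{itemize}
\item[\rm(i)] With $K$ as in Lemma \ref{lem:E}, every $x$ near $o$ satisfies
\[
d(Q_\infty(x),P_F(x))\le5K\,d(x,F)^3.
\]
\item[\rm(ii)] If $H_1^\perp+\dots+H_k^\perp$ is closed, then every orbit with limit $o$ converges linearly.
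\item[\rm(iii)] If this sum is not closed, then the convergence near $o$ is arbitrarily slow. More precisely, there is a ball $U$ about $o$ such that, for every sequence $a_n\downarrow0$, the set of $x\in U$ with $d(Q_n(x),Q_\infty(x))=O(a_n)$ is meagre.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $q=P_F(x)$, $r=d(x,q)$, $x_\infty=Q_\infty(x)$ and $S=\sum_n\delta_n^2\le2r^2$. Let $z\in F$ with $d(q,z)=r$. Then $d(x_n,z)\le2r$ for all $n$. Summing \eqref{eqn:pythagoras} along the orbit, and applying it once to $F$, we get
\[
|d(x,z)^2-d(x_\infty,z)^2-S|\le8Kr^4,\qquad|d(x,z)^2-2r^2|\le Kr^4.
\]
So the values of $d(x_\infty,z)^2$ at two such points $z$ differ by at most $18Kr^4$. Suppose that $\ell=d(q,x_\infty)>0$, and note that $\ell\le r$. The geodesic through $q$ and $x_\infty$ lies in $F$. Its two points at distance $r$ from $q$ give $(r+\ell)^2-(r-\ell)^2\le18Kr^4$. Thus $\ell\le5Kr^3$.

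(ii) Since $\exp_o$ is locally bi-Lipschitz, \eqref{eqn:closed} gives $c'\ge1$ such that, for large $n$,
\[
d(x_n,F)\le c'\rho_n\le c'(\delta_{n+1}+\dots+\delta_{n+k}).
\]
Apply \eqref{eqn:pythagoras} with $z=P_F(x_n)$ to the next $k$ steps. For large $n$ this gives
\[
d(x_{n+k},F)^2\le d(x_n,F)^2-\frac12\sum_{j=1}^k\delta_{n+j}^2\le\left(1-\frac1{2kc'^2}\right)d(x_n,F)^2.
\]
Since $d(x_n,o)\le2d(x_n,F)$ by Lemma \ref{lem:fejer}, the convergence is linear. This is the argument of \cite{BSS12,CJL16}, applied near the limit.

(iii) Choose $r$ in Lemma \ref{lem:slow} so that $Cr\le1/4$ and $\exp_o$ is $2$-bi-Lipschitz on $U=B(o,r)$. Let $V\subset U$ be a closed coordinate ball with center $x$ and radius $\eta$, and fix $n$. Since \eqref{eqn:closed} fails, there is a unit vector $h\perp H_0$ with $Cn\max_i|h-\pi_ih|\le\eta/4$. For $y=x+\eta h$, Lemma \ref{lem:slow} gives
\[
\bilin{h}{Q_n(y)-Q_n(x)}\ge\eta/2.
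\]
So one of $Q_n(x),Q_n(y)$ is at distance at least $\eta/4$ from $H_0$. Consequently, $\sup_Vd(Q_n(\cdot),F)\ge\eta/8$ for every $n$. It follows that, for each $m\in\mathbb{N}$, the relatively closed set
\[
\{x\in U\,|\,d(Q_n(x),F)\le ma_n\text{ for all }n\}
\]
has empty interior. Since $d(Q_n(x),F)\le d(Q_n(x),Q_\infty(x))$, the proof is complete.
\end{proof}

\begin{remark}
In a Hilbert space, \eqref{eqn:pythagoras} holds globally with $K=0$, and the proof of (i) gives von Neumann's formula $Q_\infty=P_F$. In general, the exponent $3$ is sharp. In $\mathbb{S}^2\times\mathbb{S}^2$, let $A_1$ be the product of the equators, and let $A_2$ be the diagonal. Let the two components of $x$ have longitude and latitude $(0,r)$ and $(r,0)$. After two steps, the orbit stops at the point of $F$ with longitude $r/2$. The longitude of $P_F(x)$ minimizes $\arccos^2(\cos r\cos t)+(r-t)^2$, and so it equals $r/2+r^3/12+O(r^5)$.
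\end{remark}

We end with an infinite-dimensional counterpart of the group $SU(2)$ considered in \cite{CJL16}.

\begin{example}
Let $\mathcal U$ be the group of unitary operators $u$ on $\ell^2$ such that $u-1$ is Hilbert--Schmidt. With the bi-invariant metric ${\rm Re}\,{\rm Tr}(X^*Y)$, it is a complete Hilbert manifold, and $d(u,v)$ is the Hilbert--Schmidt norm of the principal logarithm of $u^*v$ (see \cite{ALR10}). Each subgroup $U(n)$ has sectional curvature $\frac14\|[X,Y]\|^2\le1$ and no closed geodesic shorter than $2\pi$. So it is ${\rm CAT}(1)$ by \cite[II.4.16]{BH99}. These subgroups are isometrically embedded and have dense union, so $\mathcal U$ is ${\rm CAT}(1)$.

Let $\mathcal N_1,\dots,\mathcal N_k$ be arbitrary von Neumann algebras on $\ell^2$. Each of them contains the principal logarithms of its unitaries, so $A_i=\mathcal U\cap\mathcal N_i$ is a subspace. Start at any $u\in\mathcal U$ with $d(u,F)<\pi/2$. By Corollary \ref{cor:vN}, the cyclic projections converge in Hilbert--Schmidt norm to a unitary in $\bigcap_i\mathcal N_i$, whatever the relative position of the algebras. By Theorem \ref{thm:AA}, the projections $\Delta$-converge for every order in which each index occurs infinitely often.
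\end{example}

\end{document}
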